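# Sharp inertial exponents $1/\sqrt2$ and $2/3$ for the hybrid relaxed CQ algorithm with unit inertial cap and arbitrary anchoring weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Huang, Jiang, Xu and Wang proved that an inertial hybrid relaxed CQ algorithm converges strongly when its inertial steps have length at most $\varepsilon_n=o(\alpha_n)$, where $\alpha_n$ are the anchoring weights. We find the best exponent in this condition when the inertial coefficients are capped at $1$ and the weights satisfy only $\alpha_n\to0$ and $\sum\alpha_n=\infty$. With the other hypotheses unchanged, $\varepsilon_n=o(\alpha_n^{1/\sqrt2})$ gives strong convergence, while $\varepsilon_n=c\alpha_n^{1/\sqrt2}$ can fail for every $c>0$. No smaller exponent works even in $\mathbb R^3$. For Lipschitz constraint functions and a global linear error bound, the sharp exponent is $2/3$. The counterexamples use non-monotone weights.

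**Keywords:** inertial iterative method; demicontractive mapping; relaxed CQ algorithm; split feasibility problem; sharp exponent

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K10

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Delta=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [2] solves it using projections onto $C$ and $Q$. For level sets
$$C=\{x:\phi(x)\le0\},\qquad Q=\{y:\varphi(y)\le0\},\tag{1.1}$$
Yang [3], following Fukushima [4], projected onto half-spaces instead. López et al. [5] gave a step size that does not involve $\|A\|$.

Wang, Huang, Jiang, Xu and Wang [6] combined these devices with anchoring weights $\alpha_n$ to find a prescribed point of $\mathrm{Fix}(S)\cap\Delta$, where $S$ is demicontractive. Each of their iterations begins with
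$$d_n=x_n+\mu_n(x_n-x_{n-1}),\qquad \mu_n=\min\Big\{\mu,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\},\tag{1.2}$$
where $\mu_n=\mu$ if $x_n=x_{n-1}$. They proved strong convergence under the condition
$$\varepsilon_n=o(\alpha_n).\tag{1.3}$$
Their theorem requires neither $\mu<1$ nor any monotonicity of $\alpha_n$.

Condition (1.3) also appears in [7, 8], and Berinde [9] studied a related inertial algorithm for the same problem. Under (1.3) the inertial term can be treated as an error, so its direction plays no role. Arguments that use the direction go back to Alvarez and Attouch [10] and Maingé [11]. They give weak convergence of unanchored iterations when $\sup\mu_n<1$ and $\sum\mu_n\|x_n-x_{n-1}\|^2<\infty$, or when $\mu_n$ obeys a stronger a priori restriction. See [12, 13] for later developments. We know of no earlier result that determines the best exponent in (1.3) for $\mu=1$ and arbitrary admissible weights.

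We keep the other hypotheses of [6] and prove the following.

1. If $0\le\mu_n\le1$, then (1.3) can be replaced by $\varepsilon_n=o(\alpha_n^{1/\sqrt2})$.
2. For $\mu=1$ this is sharp. Convergence can fail with $\varepsilon_n=c\alpha_n^{1/\sqrt2}$, even when $S=A=I$ and $C,Q$ are cones. No smaller exponent works in $\mathbb R^3$ either.
3. If, in addition to $0\le\mu_n\le1$, the functions $\phi,\varphi$ are Lipschitz and a global linear error bound holds, then $\varepsilon_n=o(\alpha_n^{2/3})$ suffices. For $\mu=1$ this is sharp, already for a nonexpansive $S$ in the plane.

Sharpness refers to the whole class of parameters admitted in [6]. We do not claim that these exponents are optimal for a prescribed monotone sequence of weights or for a cap $\mu<1$.

The following heuristic explains the exponents. Suppose that $\alpha_n\approx\varepsilon_n^q$. An over-relaxed step of length $t$ lowers the squared distance to the solution by about $t^2$, but leaves the velocity pointing slightly outward. Rule (1.2) can turn this into an outward speed $t^{q/(q-1)}$, which carries the iterate a distance $t^{q(2-q)/(q-1)}$ before the anchor stops it. Gain and loss balance when $q^2=2$. Under a linear error bound, preparing such a step costs about $t^q$, and the balance moves to $q=3/2$.

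## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_D$ for the projection onto a nonempty closed convex set $D$, and $r^+=\max\{r,0\}$.

**Definition 2.1.** A mapping $S$ with $\mathrm{Fix}(S)\ne\emptyset$ is *$\alpha$-demicontractive*, $0\le\alpha<1$, if
$$\|Sx-r\|^2\le\|x-r\|^2+\alpha\|x-Sx\|^2\qquad\text{for all }x\text{ and all }r\in\mathrm{Fix}(S).$$
For $\alpha=0$ it is called *quasi-nonexpansive*. We call $I-S$ *demiclosed at zero* if $u_i\rightharpoonup u$ and $u_i-Su_i\to0$ imply $Su=u$.

The fixed-point set of a demicontractive mapping is closed and convex [6, Lemma 2.4].

**Lemma 2.1** ([14]). *In a real Hilbert space:*

(i) *for $y\in D$, we have $\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2$ and $\langle x-P_Dx,x-y\rangle\ge\|x-P_Dx\|^2$;*

(ii) *for $s\in\mathbb R$, we have $\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2$.*

In the next two lemmas, $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Given a sequence $\{x_n\}$, a point $x^*$ and $d_n=x_n+\mu_n(x_n-x_{n-1})$, put
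$$a_n=\|x_n-x^*\|^2,\quad t_n=\|x_n-x_{n-1}\|,\quad w_n=2\langle d_n-x_n,x_n-x^*\rangle,\quad D_n=(a_n-a_{n-1})^+.\tag{2.1}$$
The use of $D_n$ comes from [10], where it is controlled by a geometric series. That argument is unavailable when $\mu_n=1$, and we use a concave power of $D_n$ instead.

**Lemma 2.2.** *Let $1<q<2$, $0\le\mu_n\le1$, $\mu_nt_n\le\varepsilon_n$ and $\varepsilon_n^q=o(\alpha_n)$. Suppose there are $c_1,\kappa>0$ such that, for each $\eta>0$ and all large $n$,*
$$a_{n+1}+c_1t_{n+1}^2\le a_n+w_n-\kappa\alpha_n(a_n-\eta).\tag{2.2}$$
*Set $W_n=a_n+D_n^{2-q}$ and $m=q(2-q)/(q-1)$. Then, for each $\ell>0$ and all large $n$,*
$$W_{n+1}+c_1t_{n+1}^2\le\begin{cases}W_n+c_1t_n^m-\frac\kappa4\alpha_na_n,& a_n\ge\ell,\\ 2\ell,& a_n<\ell.\end{cases}\tag{2.3}$$

*Proof.* Use (2.2) with $\eta=\ell/4$, and note that $w_n\le2\varepsilon_n\sqrt{a_n}$.

If $a_n<\ell$, then $a_{n+1}-a_n+c_1t_{n+1}^2\le o(1)$. In particular $D_{n+1}=o(1)$, and the second case follows.

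Let $a_n\ge\ell$, and put
$$\gamma=\tfrac\kappa4\alpha_na_n,\qquad Y=(w_n-\gamma)^+,\qquad Z=(w_n-2\gamma)^+.$$
By (2.2), $a_{n+1}-a_n+c_1t_{n+1}^2\le w_n-3\gamma\le Z-\gamma$. Thus $D_{n+1}\le Z$ and
$$W_{n+1}+c_1t_{n+1}^2\le a_n-\gamma+Z+Z^{2-q}.\tag{2.4}$$

We claim that
$$Z+Z^{2-q}\le Y^{2-q}.\tag{2.5}$$
This is clear if $Z=0$. Otherwise $Y=Z+\gamma$. Since $a_n\ge\ell$, $q<2$ and $\varepsilon_n^q=o(\alpha_n)$, for large $n$ we have
$$Y^q\le(2\varepsilon_n)^qa_n^{q/2}\le(2-q)\gamma.$$
Concavity then gives $Y^{2-q}-Z^{2-q}\ge(2-q)\gamma Y^{1-q}\ge Y\ge Z$, which proves (2.5).

Next, $w_n=\mu_n(a_n-a_{n-1}+t_n^2)\le D_n+\varepsilon_nt_n$. Since $(u-\gamma)^+\le u(u/\gamma)^{1/(q-1)}$ for $u\ge0$,
$$Y\le D_n+(\varepsilon_n^q/\gamma)^{1/(q-1)}\,t_n^{q/(q-1)}.$$
The function $u\mapsto u^{2-q}$ is subadditive, and $\varepsilon_n^q/\gamma\le4\varepsilon_n^q/(\kappa\ell\alpha_n)\to0$. Hence $Y^{2-q}\le D_n^{2-q}+c_1t_n^m$ for large $n$. Together with (2.4) and (2.5), this proves the first case. □

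**Lemma 2.3.** *Let $V_n\ge a_n\ge0$ and $c,\ell,\ell'>0$. Suppose that, for large $n$, $V_{n+1}\le V_n-c\alpha_n$ if $a_n\ge\ell$, and $V_{n+1}\le\ell'$ if $a_n<\ell$. Then $\limsup a_n\le\ell'$.*

*Proof.* Since $\sum\alpha_n=\infty$, there are arbitrarily large $n$ with $a_n<\ell$. After such an index, $V_n\le\ell'$ by induction. □

## 3. Results

We work under the following assumptions of [6].

**(A)** The functions $\phi,\varphi$ in (1.1) are convex and continuous, with subdifferentials bounded on bounded sets. The mapping $S:H_1\to H_1$ is $\alpha$-demicontractive, $I-S$ is demiclosed at zero, and $\Omega=\mathrm{Fix}(S)\cap\Delta\ne\emptyset$. The mapping $g$ is a $k$-contraction, $B$ is $L$-Lipschitz and $\bar\lambda$-strongly monotone, $\lambda>0$, and $\kappa:=\bar\lambda-k\lambda>0$.

The operator $F=B-\lambda g$ is Lipschitz and $\kappa$-strongly monotone. Hence there is a unique $x^*\in\Omega$ with
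$$\langle Fx^*,r-x^*\rangle\ge0\qquad(r\in\Omega).\tag{3.1}$$

We number the parameter conditions as in [6] and omit $(C_3)$, which is (1.3).

- $(C_1)$ $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$.
- $(C_2)$ $\beta_n\in[0,1]$, $\limsup\beta_n<1$.
- $(C_4)$ $0<\liminf\delta_n\le\limsup\delta_n<1$.
- $(C_5)$ $\sigma_n\in(0,1-\alpha]$, $\liminf\sigma_n>0$.
- $(C_6)$ $\rho_n\in(0,4)$, $\inf\rho_n(4-\rho_n)>0$.

**Algorithm 1** ([6]). Start from $x_0,x_1\in H_1$.

*Step 1.* Choose $\mu_n\in[0,1]$ with $\mu_n\|x_n-x_{n-1}\|\le\varepsilon_n$, for example by (1.2) with $\mu\le1$. Put $d_n=x_n+\mu_n(x_n-x_{n-1})$.

*Step 2.* Choose $\vartheta_n\in\partial\phi(x_n)$ and $\chi_n\in\partial\varphi(Ax_n)$, and put
$$C_n=\{x:\phi(x_n)\le\langle\vartheta_n,x_n-x\rangle\},\qquad Q_n=\{y:\varphi(Ax_n)\le\langle\chi_n,Ax_n-y\rangle\}.$$
Let $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$. Let $\tau_n=\rho_nf_n(d_n)/\|\nabla f_n(d_n)\|^2$, or a fixed $\tau>0$ if the gradient vanishes. Put
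$$y_n=P_{C_n}\Big((1-\delta_n)\big(d_n-\tau_n\nabla f_n(d_n)\big)+\delta_n\big((1-\sigma_n)d_n+\sigma_nSd_n\big)\Big).$$

*Step 3.* Put $x_{n+1}=\alpha_n\lambda g(x_n)+\beta_nd_n+((1-\beta_n)I-\alpha_nB)y_n$.

We call a run of the algorithm *admissible* if (A), $(C_1)$, $(C_2)$ and $(C_4)$–$(C_6)$ hold. We also consider the following error bound.

**(E)** The functions $\phi,\varphi$ are Lipschitz, and there is $K_0$ such that, for all $x\in H_1$,
$$\operatorname{dist}(x,\Omega)\le K_0\big(\|x-Sx\|+\phi(x)^++\varphi(Ax)^+\big).$$

This holds in [6, Example 4.1]. By Hoffman's bound [15], it also holds in finite dimensions when $S$ is affine and $\phi,\varphi$ are polyhedral.

**Theorem 3.1.** *Every admissible run with $\varepsilon_n=o(\alpha_n^{1/\sqrt2})$ converges strongly to $x^*$.*

**Theorem 3.2.** *Under* (E), *every admissible run with $\varepsilon_n=o(\alpha_n^{2/3})$ converges strongly to $x^*$.*

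**Theorem 3.3.** *For every $c>0$ there are admissible runs, using (1.2) with $\mu=1$, of each of the following kinds.*

(i) *$H_1=H_2=\ell^2$, $S=A=I$, the functions $\phi,\varphi$ are sublinear and Lipschitz, $\varepsilon_n=c\alpha_n^{1/\sqrt2}$, and $\lim\|x_n-x^*\|>0$.*

(ii) *$H_1=\mathbb R^3$, $S$ is quasi-nonexpansive, $\varepsilon_n=o(\alpha_n^\theta)$ for every $\theta<1/\sqrt2$, and $x_n$ converges to a point other than $x^*$.*

(iii) *$H_1=\mathbb R^2$, $S$ is nonexpansive,* (E) *holds, $\varepsilon_n=c\alpha_n^{2/3}$, and $\liminf\|x_n-x^*\|>0$.*

Theorem 3.3 is proved in Section 4. For the other two theorems, we use the notation (2.1) and set
$$\bar y_n=\beta_nd_n+(1-\beta_n)y_n,\qquad G_n=By_n-\lambda g(x_n),$$
$$R_n=\|y_n-d_n\|+\|d_n-Sd_n\|+\|(I-P_{Q_n})Ad_n\|,\qquad E_n=R_n+\varepsilon_n.$$
The letter $K$ denotes constants independent of $n$.

We have $x_{n+1}=\bar y_n-\alpha_nG_n$, and both $y_n$ and $\bar y_n$ lie within $E_n$ of $x_n$. Therefore
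$$\|G_n-Fx_n\|\le LE_n,\qquad \|G_n\|\le K(1+\sqrt{a_n}+E_n),\qquad t_{n+1}\le E_n+\alpha_n\|G_n\|.\tag{3.2}$$
Since $y_n\in C_n$ and $P_{Q_n}Ad_n\in Q_n$,
$$\phi(x_n)\le\|\vartheta_n\|E_n,\qquad\varphi(Ax_n)\le\|\chi_n\|(R_n+\|A\|\varepsilon_n).\tag{3.3}$$

The next lemma is essentially inequality (3.4) of [6].

**Lemma 3.1.** *For an admissible run there is $c_0>0$ such that, for large $n$ and all $r\in\Omega$,*
$$\|\bar y_n-r\|^2\le\|d_n-r\|^2-c_0R_n^2.$$

*Proof.* Write $f=f_n(d_n)$, $J_1=\tau_n\nabla f_n(d_n)$, $J_2=\sigma_n(Sd_n-d_n)$ and $u=d_n-(1-\delta_n)J_1+\delta_nJ_2$.

Since $Ar\in Q_n$, Lemma 2.1 gives $\langle\nabla f_n(d_n),d_n-r\rangle\ge2f$. In particular $f=0$ if the gradient vanishes. In all cases,
$$\|J_1\|^2=\rho_n\tau_nf,\qquad \tau_nf\ge\frac{\rho_nf}{2\|A\|^2},\qquad \|d_n-J_1-r\|^2\le\|d_n-r\|^2-(4-\rho_n)\tau_nf.$$
Also $\|d_n+J_2-r\|\le\|d_n-r\|$, because $\sigma_n\le1-\alpha$. As $r\in C_n$, Lemma 2.1 yields
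$$\|y_n-r\|^2\le\|d_n-r\|^2-(1-\delta_n)(4-\rho_n)\tau_nf-\delta_n(1-\delta_n)\|J_1+J_2\|^2-\|y_n-u\|^2.$$
By $(C_4)$ and $(C_6)$, the sum of the subtracted terms dominates a fixed positive multiple of each of $f$, $\|J_1\|^2$, $\|J_2\|^2$ and $\|y_n-u\|^2$. By $(C_5)$, it dominates a fixed positive multiple of $R_n^2$. Convexity and $(C_2)$ finish the proof. □

**Lemma 3.2.** *An admissible run with $\varepsilon_n^2=o(\alpha_n)$ satisfies (2.2) with $c_1=c_0/6$.*

*Proof.* Fix $\eta>0$ and let $\eta'=\kappa\eta/5$. We first show that there is $M$ with
$$-\langle Fx^*,x_n-x^*\rangle\le\tfrac\kappa8a_n+\eta'+MR_n^2\qquad(n\ge M).\tag{3.4}$$
If not, then for each $i$ the inequality with $M=i$ fails at some $n_i\ge i$. Its left side is at most $\|Fx^*\|\sqrt{a_{n_i}}$, so $\{x_{n_i}\}$ is bounded and $R_{n_i}\to0$.

Pass to a subsequence with $x_{n_i}\rightharpoonup z$. Then $d_{n_i}\rightharpoonup z$, and demiclosedness gives $Sz=z$. By (3.3), boundedness of the subgradients and weak lower semicontinuity, $z\in\Delta$. But $\langle Fx^*,z-x^*\rangle\le-\eta'$, contradicting (3.1). This proves (3.4).

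Strong monotonicity, (3.2), (3.4) and Young's inequality give a constant $M'$ such that
$$\begin{aligned}\langle G_n,\bar y_n-x^*\rangle&\ge\kappa a_n+\langle Fx^*,x_n-x^*\rangle-KE_n(1+\sqrt{a_n}+E_n)\\&\ge\tfrac{3\kappa}4a_n-2\eta'-M'E_n^2.\end{aligned}$$
Since $\|d_n-x^*\|^2\le a_n+w_n+\varepsilon_n^2$, Lemma 3.1 implies
$$a_{n+1}\le a_n+w_n+\varepsilon_n^2-c_0R_n^2-\alpha_n\big(\tfrac{3\kappa}2a_n-4\eta'-2M'E_n^2\big)+\alpha_n^2\|G_n\|^2.$$
Add $c_1t_{n+1}^2\le\frac{c_0}2(R_n^2+\varepsilon_n^2+\alpha_n^2\|G_n\|^2)$ and use (3.2). This gives
$$a_{n+1}+c_1t_{n+1}^2\le a_n+w_n-\big(\tfrac{c_0}2-o(1)\big)R_n^2-\alpha_n\Big(\big(\tfrac{3\kappa}2-o(1)\big)a_n-4\eta'-o(1)\Big),$$
and (2.2) follows. □

*Proof of Theorem 3.1.* By Lemma 3.2, Lemma 2.2 applies with $q=\sqrt2$. For this value, $m=2$. Thus $V_n=W_n+c_1t_n^2$ satisfies the hypotheses of Lemma 2.3 with $\ell'=2\ell$. Since $\ell>0$ is arbitrary, $a_n\to0$. □

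*Proof of Theorem 3.2.* Lemma 2.2 now applies with $q=m=3/2$. We use the error bound to control the term $t_n^{3/2}$. Put
$$h_n=\operatorname{dist}(x_n,\Omega)\le\sqrt{a_n},\qquad \Gamma_n=\varepsilon_n+\alpha_n(1+\sqrt{a_n}).$$
Lemma 3.1 with $r=P_\Omega d_n$ gives
$$\operatorname{dist}(\bar y_n,\Omega)^2\le\operatorname{dist}(d_n,\Omega)^2-c_0R_n^2.\tag{3.5}$$
Hence $R_n\le K(h_n+\varepsilon_n)$. By (3.2), $\alpha_n\|G_n\|\le K\Gamma_n$ and $t_{n+1}\le K(h_n+\Gamma_n)$.

Condition (E) at $d_n$, (3.3) and the Lipschitz property give $\operatorname{dist}(d_n,\Omega)\le K(R_n+\varepsilon_n)$. Inserting this in (3.5), we obtain $\varrho\in(0,1)$ with $h_{n+1}\le\varrho h_n+K\Gamma_n$. By convexity,
$$h_{n+1}^{3/2}\le\varrho h_n^{3/2}+K\Gamma_n^{3/2},\qquad t_{n+1}^{3/2}\le K\big(h_n^{3/2}+\Gamma_n^{3/2}\big).$$
Moreover $\Gamma_n^{3/2}\le o(\alpha_n)(1+a_n)$. For a sufficiently large fixed $M$, the quantity $U_n=Mh_n^{3/2}+c_1t_n^{3/2}$ therefore satisfies
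$$U_{n+1}\le Mh_n^{3/2}+o(\alpha_n)(1+a_n).\tag{3.6}$$

Let $V_n=W_n+U_n$, fix $\ell>0$, and add (2.3) and (3.6). For large $n$ we get $V_{n+1}\le V_n-\kappa\ell\alpha_n/8$ if $a_n\ge\ell$, and $V_{n+1}\le3\ell+M\ell^{3/4}$ if $a_n<\ell$. Apply Lemma 2.3 and let $\ell\to0$. □

## 4. Examples

In all three examples,
$$\mu=1,\quad B=I,\quad g=0,\quad \lambda=1,\quad \alpha=0,\quad \beta_n=0,\quad \sigma_n=1,\quad 0\in\Omega.$$
Thus $x^*=0$ and $x_{n+1}=(1-\alpha_n)y_n$.

Each run consists of cycles $j=j_0,j_0+1,\dots$, where $j_0$ is large. We also number the iterations from $j_0$, so that $n\ge j$ in cycle $j$. In the estimates, $O(\cdot)$ has an absolute constant, and $o(1)$ tends to zero as $j_0\to\infty$, uniformly in $j$ and $n$.

The first two examples share one orbit. Put
$$\psi_j=j^{-1/4},\qquad v_j=\psi_j^{2+\sqrt2},\qquad\xi_n=(-1/2)^n.$$
Let $p_j$ be unit vectors with $\langle p_j,p_{j+1}\rangle=\cos\psi_j$. Let the scales be either $s_j\equiv1$ or $s_j=1/\log j$.

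Start with $n_{j_0}=j_0$ and $z_{j_0-1}=z_{j_0}=s_{j_0}p_{j_0}$. In cycle $j$, which consists of the steps $n_j\le n<n_{j+1}$, define
$$\varepsilon_n=\begin{cases}s_j\psi_j^{1+\sqrt2},&n=n_j+1,\\ s_jv_j,&\text{otherwise},\end{cases}\qquad\omega_n=\frac{(\varepsilon_n/s_j)^{\sqrt2}}{100},$$
$$\mu_n=\min\Big\{1,\frac{\varepsilon_n}{(\|z_n-z_{n-1}\|^2+|\xi_n-\xi_{n-1}|^2)^{1/2}}\Big\},\qquad\hat z_n=z_n+\mu_n(z_n-z_{n-1}),$$
$$\tilde z_n=\begin{cases}\|\hat z_n\|\big(\cos\psi_j+\frac{\psi_j}3\sin\psi_j\big)p_{j+1},&n=n_j,\\ \langle\hat z_n,p_{j+1}\rangle p_{j+1},&\text{otherwise},\end{cases}\qquad z_{n+1}=(1-\omega_n)\tilde z_n.$$
Here $n_{j+1}$ is the first index $n\ge n_j+2$ with $\|z_n\|\ge s_j$.

**Lemma 4.1.** *If $j_0$ is large, every cycle is finite. For $n_j<n\le n_{j+1}$, the vector $z_n$ is a positive multiple of $p_{j+1}$, and*
$$1-\psi_j^2\le\|z_n\|/s_j\le1+v_j.$$

*Proof.* We use induction on $j$. Write $\psi=\psi_j$ and $v=v_j$, and measure lengths in units of $s_j$. The terms involving $\xi_n$ are exponentially small in $j$, so they are negligible against every fixed power of $\psi$.

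*The first step.* Both $z_{n_j-1}$ and $z_{n_j}$ are multiples of $p_j$, and $s_{j-1}/s_j=1+O(\psi^4)$. Hence $z_{n_j}$ and $\hat z_{n_j}$ have the form $(1+O(\psi^3))p_j$. It follows that
$$z_{n_j+1}=\big(1-\psi^2/6+O(\psi^3)\big)p_{j+1}.\tag{4.1}$$
The difference $z_{n_j+1}-z_{n_j}$ has length $(1+o(1))\psi$. Its component along $p_{j+1}$ is $(1/3+o(1))\psi^2$.

*The second step.* We have $\mu_{n_j+1}=(1+o(1))\psi^{\sqrt2}$ and $\omega_{n_j+1}=v/100$. So this step increases $\|z_n\|$ by
$$\big(\tfrac13-\tfrac1{100}+o(1)\big)v\in[0.3v,\ v/3].$$

*The remaining steps.* While $\|z_n\|<1$ and the preceding increment lies in $[v/4,v/3]$, we have $\mu_n=1$ and $\tilde z_n=\hat z_n$. The next increment is then smaller by $\omega_n\|\hat z_n\|\le v^{\sqrt2}/50$.

Thus the increments stay in $[v/4,v/3]$ for $\lfloor v^{1-\sqrt2}\rfloor$ further steps, unless the cycle ends first. Together with the second step, these increments would total at least
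$$v^{2-\sqrt2}/4=\psi^2/4.$$
This exceeds the deficit in (4.1). So the cycle ends by then, with norm at most $1+v$. □

Below we write $\hat\xi_n=\xi_n+\mu_n(\xi_n-\xi_{n-1})=(1+3\mu_n)\xi_n$. Since $(2+\sqrt2)/4<1$, both choices of scales satisfy
$$\sum_js_j^3v_j=\infty.\tag{4.2}$$

**Example 4.1** (proof of Theorem 3.3(i)). As in Hundal's example [16], the orbit escapes through infinitely many small rotations. Here the two half-spaces of the algorithm produce the motion.

Let $\{e_j\}_{j\ge j_0}$ be an orthonormal basis of $\ell^2$, and set
$$p_j=\sum_{i\ge j}\Big(\sin\psi_i\prod_{l=j}^{i-1}\cos\psi_l\Big)e_i.$$
These are unit vectors because $\sum\psi_j^2=\infty$. They satisfy $p_j=\sin\psi_j\,e_j+\cos\psi_j\,p_{j+1}$.

Take $s_j=1$ and $\alpha_n=\omega_n$. Then $(C_1)$ holds by (4.2), and $\varepsilon_n=(100\alpha_n)^{1/\sqrt2}$. In $H_1=H_2=\ell^2\oplus\mathbb R\cong\ell^2$, put
$$x_n=(z_n,\xi_n),\qquad d_n=(\hat z_n,\hat\xi_n),\qquad y_n=\Big(\tilde z_n,\frac{\xi_{n+1}}{1-\alpha_n}\Big).$$
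Rule (1.2) and Step 3 hold by construction, and $\|x_n\|\to1$. It remains to realize Step 2.

Take $S=A=I$ and $\delta_n=1/10$. Step 2 becomes
$$y_n=P_{C_n}\big(d_n-\Lambda_n(I-P_{Q_n})d_n\big),\qquad\Lambda_n=9\rho_n/20.\tag{4.3}$$
Any choice of $\Lambda_n\in[1,8/5]$ satisfies $(C_6)$.

*The functions.* At the first step of cycle $j$,
$$d_{n_j}-y_{n_j}=\|\hat z_{n_j}\|\sin\psi_j\;u_j,\qquad u_j=\big(e_j-\tfrac{\psi_j}3p_{j+1},\ \zeta_j\big),$$
where $\zeta_j=O(2^{-j}/\psi_j)$. Both $\langle u_j,x_{n_j}\rangle$ and $\langle u_j,d_{n_j}\rangle$ equal $(2/3+o(1))\psi_j$. Put $c_j=\frac32|\xi_{n_j}|/\langle u_j,x_{n_j}\rangle$. For $x=(z,\xi)$, define
$$\phi(x)=\sup_j\big(-\langle z,e_j\rangle\big),\qquad\varphi(x)=\max\Big\{|\xi|,\ \sup_jc_j\langle u_j,x\rangle\Big\}.$$
Since $c_j=o(1)$, both functions are sublinear and $1$-Lipschitz. Also $\phi\ge0$ and $\phi(x_n)=0$, so $0\in\partial\phi(x_n)$.

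The inner product $\langle e_j-\frac{\psi_j}3p_{j+1},p_i\rangle$ is at most $(2/3+o(1))\psi_j$ for $i\le j$, and is negative for $i>j$. By Lemma 4.1,
$$c_j\langle u_j,x_n\rangle\le\begin{cases}(\frac32+o(1))|\xi_{n_j}|+o(1)|\xi_n|,&n<n_j,\\ o(1)|\xi_n|,&n>n_j.\end{cases}$$
Both bounds are less than $|\xi_n|$. At $n=n_j$ the value is $\frac32|\xi_n|$. We may therefore take $\chi_{n_j}=c_ju_j$, and $\chi_n=(0,\operatorname{sgn}\xi_n)$ at all other indices. In either case $Q_n=\{x:\langle\chi_n,x\rangle\le0\}$.

*Verification of (4.3).* For $n=n_j$, take $\vartheta_n=0$, so that $C_n=H_1$. Then (4.3) holds with
$$\Lambda_n=\frac{\|\hat z_n\|\sin\psi_j\,\|u_j\|^2}{\langle u_j,d_n\rangle}=\frac32+o(1).$$

At the other indices, take
$$\Lambda_n=1+\frac1{2(1-\alpha_n)(1+3\mu_n)}\in[1,8/5].$$
The point to be projected in (4.3) is then $(\hat z_n,\xi_{n+1}/(1-\alpha_n))$. For $n\ge n_j+2$ it equals $y_n$, and we take $\vartheta_n=0$.

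For $n=n_j+1$ we have $\hat z_n=\tilde z_n-\mu_n\|z_{n-1}\|\sin\psi_j\,e_j$. Since $\langle z_n,e_j\rangle=0$, we may take $\vartheta_n=(-e_j,0)$. Then $C_n=\{(z,\xi):\langle z,e_j\rangle\ge0\}$, and the projection is again $y_n$.

So $\{x_n\}$ is an admissible run. The data are positively homogeneous, so multiplying all $x_n$ and $\varepsilon_n$ by one positive constant gives another run. This yields any prescribed $c>0$. □

**Example 4.2** (proof of Theorem 3.3(ii)). Choose the $p_j$ in $\mathbb R^2$ and take $s_j=1/\log j$. In cycle $j$, put
$$\alpha_n=s_j^3\omega_n,\quad x_n=(z_n,1+\xi_n),\quad d_n=(\hat z_n,1+\hat\xi_n),\quad y_n=\frac{x_{n+1}}{1-\alpha_n}.$$
Rule (1.2) and Step 3 hold, and $(C_1)$ follows from (4.2). Both $x_n$ and $d_n$ tend to $(0,0,1)$. For $\theta<1/\sqrt2$, the bound $\omega_n\le v_j$ gives
$$\varepsilon_n/\alpha_n^\theta=O\big(s_j^{1-3\theta}\omega_n^{1/\sqrt2-\theta}\big)\to0.$$

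We now construct $S$. First, for every $n$,
$$\|\hat z_n\|^2-\|\tilde z_n\|^2\ge\tfrac14\|\hat z_n-\tilde z_n\|^2.$$
Indeed, at $n=n_j$ the two sides are $(1/3+o(1))s_j^2\psi_j^2$ and $(1/4+o(1))s_j^2\psi_j^2$. At the other indices, $\tilde z_n$ is an orthogonal projection of $\hat z_n$.

Next, $y_n=((1-k_n)\tilde z_n,\ 1+\hat\xi_n+\eta_n)$, where $k_n=(1+o(1))\omega_n$ and $\eta_n=(1+o(1))\alpha_n>0$. Since $\|\tilde z_n\|=(1+o(1))s_j$ and $\alpha_n=o(1)s_j^2\omega_n$,
$$\|d_n\|^2-\|y_n\|^2\ge\tfrac14\|\hat z_n-\tilde z_n\|^2+s_j^2\omega_n,\qquad\|y_n-d_n\|^2\le2\|\hat z_n-\tilde z_n\|^2+s_j^2\omega_n.$$
Let $\Omega=\{(0,0,t):t\ge0\}$. These inequalities and $\eta_n>0$ give
$$\|y_n-r\|^2\le\|d_n-r\|^2-\tfrac18\|y_n-d_n\|^2\qquad(r\in\Omega).\tag{4.4}$$

The points $d_n$ lie outside $\Omega$. They are distinct, because the $\hat\xi_n$ alternate in sign and $2^{-n}<|\hat\xi_n|\le4\cdot2^{-n}$. So we can define
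$$Sd_n=d_n+\tfrac98(y_n-d_n),\qquad Sx=P_\Omega x\quad\text{for all other }x.$$
Then $\mathrm{Fix}(S)=\Omega$. By (4.4) and Lemma 2.1(ii), $S$ is quasi-nonexpansive.

To check demiclosedness, suppose that $u_i\to u$ and $u_i-Su_i\to0$. If infinitely many $u_i$ lie outside $\{d_n\}$, then $u\in\Omega$. Otherwise the $u_i$ are eventually points $d_n$ whose indices tend to infinity, and $u=(0,0,1)\in\Omega$.

Finally, take $A=I$, $\phi=\varphi=0$ and $\delta_n=8/9$. Step 2 then produces $y_n$. The run is admissible and converges to $(0,0,1)\ne x^*$. □

**Example 4.3** (proof of Theorem 3.3(iii)). Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, and
$$A(X,z)=z,\qquad\phi=0,\qquad\varphi=|\cdot|,\qquad Sx=(\|x\|,0).$$
The mapping $S$ is nonexpansive and $\Omega=[0,\infty)\times\{0\}$. Since $Sx\in\Omega$ for every $x$, (E) holds. Take $\delta_n=1/10$ and $\alpha_n=10^{-3}\varepsilon_n^{3/2}$.

We construct iterates $x_n=(X_n,(-1)^nb_n)$ with $b_n>0$. Write
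$$u_n=X_n-X_{n-1},\qquad\hat X_n=X_n+\mu_nu_n,\qquad\hat b_n=b_n+\mu_n(b_n+b_{n-1})\in[b_n,b_n+\varepsilon_n].$$
Then $Q_n=\{y:(-1)^ny\le0\}$ and $\tau_n=\rho_n/2$. The algorithm reads
$$X_{n+1}=(1-\alpha_n)\Big(\hat X_n+\frac{\hat b_n^2}{10(\|d_n\|+\hat X_n)}\Big),\qquad b_{n+1}=\frac9{10}(1-\alpha_n)\Big(\frac{\rho_n}2-1\Big)\hat b_n.$$
Suppose that $X_n\in[0.9,1.1]$ and $b_n,\varepsilon_n\le0.01$. By choosing $\rho_n\in(2,3.9]$, we can prescribe any $b_{n+1}\in(0,\frac45\hat b_n]$. Such choices satisfy $(C_6)$. Moreover,
$$\mu_nu_n+\frac{\hat b_n^2}{25}-2\alpha_n\le u_{n+1}\le\mu_nu_n+\frac{\hat b_n^2}{10}.\tag{4.5}$$

Cycle $j$ uses $r=r_j=j^{-3/5}$. It starts with $b_n\le r^3$ and $X_n\in[1,1.05]$, and has four phases.

*(a) Growth.* First take $\varepsilon_n=b_n/2$, and choose $b_{n+1}\in[\frac35b_n,\frac45b_n]$ of the form $r(3/4)^N$ with $N$ a positive integer. By (4.5), $|u_{n+1}|\le b_{n+1}\le r^3$.

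Then perform $N$ steps with $\varepsilon_n=b_n$ and $b_{n+1}=\frac43b_n$. In each of them $b_n+b_{n-1}\ge\frac74b_n$, so $\mu_n\le\frac47$ and $\|d_n-x_n\|=b_n$. If $|u_n|\le b_n$, then $\hat b_n\ge(1+1/\sqrt2)b_n\ge\frac53b_n$, so the prescribed step is possible. By (4.5),
$$|u_{n+1}|\le\tfrac47|u_n|+0.003\,b_n^{3/2},\qquad u_{n+1}^+\le\tfrac47u_n^++\tfrac25b_n^2.$$
In particular, the bound $|u_n|\le b_n$ persists.

Over these $N$ steps, $\sum b_n^{3/2}\le2r^{3/2}$ and $\sum b_n^2\le\frac97r^2$. Summing the two recurrences, the increments of the whole phase satisfy
$$\sum|u_n|\le\frac{r^{3/2}}{50},\qquad\sum u_n^+\le\frac32r^2.\tag{4.6}$$
The phase ends with $b_n=r$.

*(b) Return to the axis.* Take $\varepsilon_n=r^3$ and $b_{n+1}=r^4$. By (4.5), $u_{n+1}\in[r^2/26,r^2/9]$.

*(c) Truncation.* Take $\varepsilon_n=r^2$ and $b_{n+1}=b_n/2$. Here $\mu_n=(1+o(1))r$, $\hat b_n\le2r^2$ and $2\alpha_n=r^3/500$. Hence $u_{n+1}\in[r^3/30,r^3/8]$.

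*(d) Drift.* While $X_n<1$, take $\varepsilon_n=r^3$ and $b_{n+1}=b_n/2$. As long as $0<u_n\le r^3/4$, we have $\mu_n=1$, and (4.5) gives
$$-r^{9/2}/500\le u_{n+1}-u_n\le r^8.$$
So the increments remain in $[r^3/40,r^3/4]$ for $\lfloor r^{-3/2}\rfloor$ steps, unless the phase ends first. Together with (c), they would total at least $r^{3/2}/40$. This exceeds the loss allowed by (4.6), so the phase ends.

The cycle finishes with $X_n\ge1$ and $b_n\le r_j^4\le r_{j+1}^3$. During the cycle, $X_n\ge1-r_j^{3/2}/50$, and $X_n$ exceeds its starting value by at most $2r_j^2$.

Let both initial points have $X=1$ and $b=r_{j_0}^3$. Since $\sum r_j^2<\infty$, the assumed bounds on $X_n$ hold in every cycle if $j_0$ is large. The weights tend to zero, and cycle $j$ contains the weight $10^{-3}(3r_j/4)^{3/2}$. Hence $(C_1)$ holds.

The run is admissible, $\varepsilon_n=100\alpha_n^{2/3}$, and $\liminf\|x_n\|\ge1$. Positive homogeneity again gives every $c>0$. □

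**Remark 4.1.** With the iterations numbered from $j_0$, the examples also work when the cap $1$ is replaced by the Nesterov-type cap $(n-1)/(n+2)$. The exact value of the cap matters only in the last phase of each cycle. That phase has $o(j)$ steps, all with $n\ge j$. The increments therefore lose a further $o(v_j)$ or $o(r_j^3)$ in total, and they remain in the stated intervals.

## 5. Conclusions

For inertial cap $1$ and the full class of parameters admitted in [6], the condition $\varepsilon_n=o(\alpha_n^\theta)$ guarantees strong convergence to $x^*$ exactly when $\theta\ge1/\sqrt2$. Under (E), it does so exactly when $\theta\ge2/3$. At neither endpoint can $o$ be replaced by $O$.

Lemma 2.2 uses the algorithm only through (2.2), so the exponent $1/\sqrt2$ is sufficient for any anchored inertial method with $0\le\mu_n\le1$ that satisfies this inequality. We have not determined the sharp exponent under Hölder error bounds, nor whether $\varepsilon_n=O(\alpha_n^{1/\sqrt2})$ suffices in finite dimensions.
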